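# Node Selection in Bayesian Neural Networks: A Short Proof of Variational Posterior Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spike-and-slab priors on the incoming weights of each node let a Bayesian neural network prune itself during training. Jantre, Bhattacharya and Maiti (2021) gave a Hellinger contraction rate for the resulting mean field variational posterior. We give a short, self-contained proof of that rate, for the same prior and variational family and without tempering the likelihood. The variational optimum is compared with a narrow Gaussian centered at an arbitrary parameter. At a sparse approximation of the truth, this comparison bounds the evidence lower bound. At all other parameters, the same inequality bounds the likelihood, so no sieve, covering number or test is needed. The proof gives a finite sample oracle inequality and improves the squared rate by a factor $(L+1)\log n$, where $L$ is the number of hidden layers.

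## 1 Introduction

Large neural networks are expensive to evaluate, and deleting whole nodes is a direct way to make them cheaper. Jantre, Bhattacharya and Maiti (2021), henceforth JBM, do this with one spike-and-slab indicator per node and fit the model by variational Bayes. Their main result, Theorem 4.4 with Corollary 4.5, says that the variational posterior contracts at a rate determined by layer-wise sparsity levels and weight bounds. Their proof covers a sieve, builds tests, bounds the prior mass outside the sieve, bounds the prior mass of a Kullback-Leibler (KL) neighborhood, and constructs a good member of the variational family.

We show that the last construction suffices if it is carried out at every parameter. A parameter with very high likelihood would give the variational family a member with a very high evidence lower bound (ELBO). The optimal ELBO therefore caps the likelihood everywhere. We apply this cap to a small power of the likelihood and treat the remaining power by Hölder's inequality.

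**Related Work.** The testing method of Ghosal, Ghosh and van der Vaart (2000) was carried over to variational Bayes by Pati, Bhattacharya and Yang (2018), Zhang and Gao (2020) and Ohn and Lin (2024). It underlies the edge selection results of Bai, Song and Cheng (2020) and the extension of JBM to shrinkage slabs (Jantre, Bhattacharya and Maiti, 2023). Tests become unnecessary if the likelihood is raised to a power below one (Bhattacharya, Pati and Yang, 2019; Alquier and Ridgway, 2020). Chérief-Abdellatif (2020), Castillo and Egels (2025) and Nguyen, Westerhout and Arbel (2026) use this for networks, but it changes the estimator. Mildner (2026) treats exact Gibbs posteriors without tests, under sieve and deviation conditions.

The closest argument is that of Zhang (2006, Theorem 3.1 and Corollary 3.3), from which we take the idea of splitting off part of the likelihood. Zhang controls that part through a countable cover of the model, upper brackets for its cells, and a sum of powers of their prior masses; see also Walker, Lijoi and Prünster (2007). For networks, all three would have to be supplied in addition to the ELBO bound. Here the ELBO bound itself does their work, and what remains is an explicit Gaussian integral.

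Several other ingredients have precedents. A narrow Gaussian at the best approximation is the usual way to bound the ELBO (Alquier and Ridgway, 2020; Chérief-Abdellatif, 2020). Neyshabur, Bhojanapalli and Srebro (2018) let the variance of a Gaussian perturbation depend on the weight norms. Pointwise comparison of a penalized likelihood with a code length, through a lattice, appears in Chatterjee and Barron (2014).

**Detailed Contributions.**

1. We prove an oracle inequality for the variational posterior (Theorem 4.3). It yields JBM's contraction theorem for their inclusion probabilities, at a faster rate (Corollary 4.4). No result of JBM and no general contraction theorem is used.
2. JBM's Theorem 4.4 is phrased conditionally, for arbitrary inclusion probabilities and with the existence of tests as a hypothesis. For completeness we also prove this form (Proposition 4.5). It is not needed for the first item.

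## 2 Nonparametric regression: the network model

We observe independent pairs $(X_i,Y_i)$ with
$$Y_i=\eta_0(X_i)+e_i,\qquad i=1,\dots,n,$$
where $X_i\sim U[0,1]^p$ and $e_i\sim N(0,1)$ are independent. Let $P_0$ be the law of one pair, and let $\mathbb E$ denote expectation over the sample.

Fix a 1-Lipschitz activation $\psi$. The network has $L$ hidden layers and widths $k_0=p,\ k_1,\dots,k_L,\ k_{L+1}=1$. The depth and widths may depend on $n$, and we write $m=L+1$. The parameter $\theta=(W_0,\dots,W_L)$ consists of $k_{l+1}\times(k_l+1)$ matrices that include the biases. The network is
$$h_0=(1,x),\qquad h_{l+1}=(1,\psi(W_lh_l)),\qquad \eta_\theta(x)=W_Lh_L .$$
We write $\|\theta\|$ for the Euclidean norm of all entries of $\theta$.

Let $P_\theta$ be the law of one pair when $\eta_\theta$ replaces $\eta_0$. The log likelihood ratio satisfies
$$\ell(\theta)=\frac12\sum_{i=1}^n e_i^2-\frac12\sum_{i=1}^n\big(Y_i-\eta_\theta(X_i)\big)^2,\qquad -\mathbb E\,\ell(\theta)=n\,d_{\rm KL}(P_0,P_\theta)=\frac n2\|\eta_\theta-\eta_0\|_2^2. \tag{1}$$
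The squared Hellinger distance is $d_{\rm H}^2(P_0,P_\theta)=1-\int\sqrt{dP_0\,dP_\theta}$, abbreviated to $d_{\rm H}^2(\theta)$.

## 3 Spike-and-slab prior on the nodes

**Prior:** Row $j$ of $W_l$ has an indicator $z_{lj}\sim{\rm Ber}(\lambda_l)$. The row is zero if $z_{lj}=0$ and is $N(0,\sigma_0^2I)$ otherwise, independently across rows. The output node is always kept, so $\lambda_L=1$. Call the joint prior $\pi$. As in JBM's Corollary 4.5, we take $\sigma_0^2=1$, except in Proposition 4.5.

The number of active coordinates is $\nu(z)=\sum_{l,j}z_{lj}(k_l+1)$. A pair $(\theta,z)$ is *admissible* if $\pi(z)>0$ and all inactive rows of $\theta$ vanish.

**Variational family:** Under a member of $\mathcal Q^{\rm MF}$ the rows are again independent. The indicators are ${\rm Ber}(\gamma_{lj})$ with $\gamma_{lj}\in[0,1]$, inactive rows vanish, and active rows are Gaussian with arbitrary mean and diagonal covariance.

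**Variational posterior:** Put
$$J(q)=d_{\rm KL}(q,\pi)-\int\ell\,dq .$$
Up to terms free of $q$, this is both the negative ELBO and the KL divergence from $q$ to the posterior. The variational posterior $\pi^*$ is a measurable minimizer of $J$ over $\mathcal Q^{\rm MF}$, and $\widetilde\Pi^*$ is its $\theta$-marginal.

## 4 Contraction rates of the variational posterior

We first recall JBM's rate. Let $\mathcal F(L,\boldsymbol k,\boldsymbol s,\boldsymbol B)$ be the class of networks in which each $W_l$ has at most $s_l$ nonzero rows, all of $L_1$ norm at most $B_l$. We take $s_l\ge1$ and $B_l\ge1$, as JBM's proofs implicitly do. With all sums over $0,\dots,L$, define
$$U=m^2\sum_l\big(\log n+\log m+\log k_{l+1}+\log(k_l+1)\big),$$
$$\vartheta_l=\frac{B_l^2}{k_l+1}+\sum_{j\ne l}\log B_j+L+\log k_{l+1}+\log(k_l+1)+\log n+\log U,$$
$$r=\frac1n\sum_l s_l(k_l+1)\vartheta_l,\qquad \xi=\min_{\eta_\theta\in\mathcal F(L,\boldsymbol k,\boldsymbol s,\boldsymbol B)}\|\eta_\theta-\eta_0\|_\infty^2,\qquad \epsilon_n=\sqrt{(r+\xi)U}.$$
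Here $U$ and $r$ are JBM's $\sum u_l$ and $\sum r_l$. These definitions give
$$U\ge m^3\log n,\qquad nr\ge\sum_l s_l(k_l+1)\log n+\sum_l s_lB_l^2. \tag{2}$$
JBM assume $r+\xi\to0$. By (2), for large $n$ we then have
$$n\ge5,\qquad \sum_{l=0}^L(k_l+1)\le n,\qquad \psi(0)^2\le n. \tag{3}$$
Under (3), $m\le n/2$, every width is less than $n$, and $\theta$ has at most $n^2$ coordinates.

The proof is organized around the complexity
$$K(\theta,z)=\log\frac1{\pi(z)}+5m\,\nu(z)\log n+\|\theta\|^2 .$$
We also set $a=1+1/n$ and $\Delta=1+\frac1{2n}\sum_i e_i^2$, so that $\mathbb E\Delta=3/2$. The following two lemmas are proved in Appendix A.

**Lemma 4.1 (Pointwise ELBO bound).** *Assume (3). For every sample and every admissible $(\theta,z)$,*
$$J(\pi^*)+a\,\ell(\theta)\le K(\theta,z)+\Delta .$$

**Lemma 4.2 (Prior moment).** *Assume (3), and suppose that for some $c\in(0,1]$,*
$$k_{l+1}\lambda_l\le n^{-c(k_l+1)},\qquad 0\le l<L. \tag{4}$$
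*Then $\delta=c/(9m)$ satisfies $\log\int e^{\delta K}d\pi\le(k_L+1)\log n+L$.*

**Theorem 4.3.** *Under (3) and (4), for every admissible $(\theta^*,z^*)$,*
$$\mathbb E\int d_{\rm H}^2\,d\pi^*\le\frac{9m}{c}\left(\frac{K(\theta^*,z^*)}{n}+\frac12\|\eta_{\theta^*}-\eta_0\|_2^2\right).$$

**Proof of Theorem 4.3**

**Discussion.** Lemma 4.1 is used twice: as an upper bound on $\ell$ inside an integral over the prior, and as an upper bound on $J(\pi^*)$. We also use two standard inequalities, whose short proofs are in Appendix A.1. For any probability measure $q$ and bounded measurable $g$,
$$\int g\,dq\le J(q)+\log\int e^{\ell+g}\,d\pi, \tag{5}$$
and for $0<\beta<1/2$,
$$\mathbb E\,e^{(1-\beta)\ell(\theta)}\le e^{-2\beta n\,d_{\rm H}^2(\theta)}. \tag{6}$$

**Proof.** Let $\delta=c/(9m)$. By Lemma 4.1, at every admissible pair,
$$\ell\le(1-a\delta)\ell+\delta\big(K+\Delta-J(\pi^*)\big).$$
Insert this in the exponent of (5), with $q=\pi^*$ and $g=2\delta n\,d_{\rm H}^2$. We obtain
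$$2\delta n\int d_{\rm H}^2\,d\pi^*\le(1-\delta)J(\pi^*)+\delta\Delta+\log\int e^{(1-a\delta)\ell+2\delta n d_{\rm H}^2}\,e^{\delta K}\,d\pi. \tag{7}$$

By Jensen's inequality, Tonelli's theorem and (6) with $\beta=a\delta\ge\delta$, the last term has expectation at most $\log\int e^{\delta K}d\pi$. Lemma 4.2 bounds this by $(k_L+1)\log n+L$.

For the first two terms, write $K^*=K(\theta^*,z^*)$. Lemma 4.1 gives $J(\pi^*)\le K^*-a\ell(\theta^*)+\Delta$. By (1) and $a\le2$, their sum has expectation at most $K^*+n\|\eta_{\theta^*}-\eta_0\|_2^2+3/2$.

The output row is active, so
$$K^*\ge5m(k_L+1)\log n\ge(k_L+1)\log n+L+3/2 .$$
The right side of (7) therefore has expectation at most $2K^*+n\|\eta_{\theta^*}-\eta_0\|_2^2$. Divide by $2\delta n$. ∎

Evaluating $K$ at the best sparse approximation gives JBM's result. The calculation is in Appendix A.2.

**Corollary 4.4.** *Suppose $r+\xi\to0$ and*
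$$-\log\lambda_l=\log k_{l+1}+C_l(k_l+1)\vartheta_l,\qquad 0\le l<L,$$
*where $c\le C_l\le C$ for fixed $c\in(0,1]$ and $C<\infty$. Put $C'=9(C+8)/c$. For all large $n$ and all $M>0$,*
$$\mathbb E\int d_{\rm H}^2\,d\pi^*\le C'm^2(r+\xi),\qquad \mathbb E\,\widetilde\Pi^*(d_{\rm H}>M\epsilon_n)\le\frac{C'}{M^2\,m\log n}.$$
*In particular, $\widetilde\Pi^*(d_{\rm H}>M_n\epsilon_n)\to0$ in $P_0^n$-probability for every $M_n\to\infty$, and even for $M_n=1$.*

**Remark (Dependence on $n$).** *For bounded depth the rate is $\sqrt{r+\xi}$. JBM illustrate their theorem with $L=O(\log n)$, $B_l^2=O(k_l+1)$, $s_l(k_l+1)=O(n^{1-2\varrho})$ and $\xi=O(n^{-2\varrho}\log^2n)$. In that case $r=O(n^{-2\varrho}\log^3n)$, and the corollary gives the rate $n^{-\varrho}\log^{5/2}n$.*

**Remark (Adaptation).** *The proof uses only (4) and the upper bound on $-\log\lambda_l$. The choice $\lambda_l=n^{-(k_l+1)}/k_{l+1}$ satisfies both with $c=C=1$, for every $(\boldsymbol s,\boldsymbol B)$. This single prior thus attains the bound at the best $(\boldsymbol s,\boldsymbol B)$.*

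We turn to the conditional form. At the radius $\epsilon_n$, JBM's sieve is $\mathcal F^\circ=\mathcal F(L,\boldsymbol k,\boldsymbol s^\circ,\boldsymbol B^\circ)$ with $s_l^\circ=n(r+\xi)-1$ and $\log B_l^\circ=U/m^2$. Their Theorem 4.4 assumes the conclusions of their Lemmas 4.1–4.3, which include (i) and (ii) below. Their two prior mass conditions turn out to be unnecessary.

**Proposition 4.5 (Conditional form).** *Let $\sigma_0>0$ be fixed, let the $\lambda_l$ be arbitrary, and let $\epsilon_n\to0$. Suppose that, for constants $c_1,c_2>0$:*

*(i) there are tests $\phi\in[0,1]$ with $\mathbb E\phi\to0$ and $\mathbb E_{P_\theta^n}(1-\phi)\le e^{-c_1n\epsilon_n^2}$ whenever $\eta_\theta\in\mathcal F^\circ$ and $d_{\rm H}(\theta)>\epsilon_n$;*

*(ii) some nonrandom $q\in\mathcal Q^{\rm MF}$ has $d_{\rm KL}(q,\pi)+n\int d_{\rm KL}(P_0,P_\theta)\,dq\le c_2n(r+\xi)$.*

*Then $\widetilde\Pi^*(d_{\rm H}>\epsilon_n)\to0$ in $P_0^n$-probability.*

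**Remark (The testing hypothesis).** *We do not claim that (i) always holds. JBM derive it from the covering bound in their Lemma A.6, which is too small as stated. That bound does not involve $p$. Yet for ReLU with $L=k_1=s_l=B_l=1$, the class contains the $p$ coordinate functions, at mutual uniform distance one. Corollary 4.4 depends on neither that bound nor (i).*

## 5 Conclusion and Discussion

The contraction theorem for node selection follows from one comparison inside the variational family and one exponential moment of the prior. The argument allows growing depth and input dimension, unequal widths, unbounded weights and any 1-Lipschitz activation.

It uses only the inequality $J(\pi^*)\le\inf_{\mathcal Q^{\rm MF}}J$. The same bounds therefore hold for every larger variational family and for the exact posterior. We have not tried to optimize the factor $(L+1)^2$, which comes from using one crude perturbation bound on the whole parameter space.

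## Appendix A Proofs of the remaining results

### A.1 General lemmas

**Proof of (5).** This is the Donsker–Varadhan inequality. Since $\ell$ is bounded above for each sample, $J(q)$ is well defined, and we may assume it is finite. With $f=dq/d\pi$, Jensen's inequality gives
$$\int g\,dq-J(q)=\int\log\frac{e^{\ell+g}}{f}\,dq\le\log\int e^{\ell+g}\,d\pi.\qquad∎$$

**Proof of (6).** We have $\mathbb Ee^{\ell}=1$ and $\mathbb Ee^{\ell/2}=(1-d_{\rm H}^2)^n\le e^{-nd_{\rm H}^2}$. Apply Hölder's inequality to $e^{(1-\beta)\ell}=(e^{\ell/2})^{2\beta}(e^{\ell})^{1-2\beta}$. ∎

**Lemma A.1 (Gaussian perturbation).** *Assume (3) and fix $\theta$. Let $\zeta$ have independent $N(0,1)$ entries on some set of coordinates and zeros elsewhere. If $\tau^2=n^{-10m}e^{-\|\theta\|^2/n^2}$, then*
$$\mathbb E_\zeta\|\eta_{\theta+\tau\zeta}-\eta_\theta\|_\infty^2\le n^{-2}.$$

**Proof.** We use the usual layer-by-layer recursion (compare Schmidt-Hieber, 2020). Primes refer to $\theta'=\theta+\tau\zeta$. Put $T=1+\|\theta\|+\|\zeta\|$, so that all $W_l$ and $W_l'$ have operator norm at most $T-1$. By (3), $\|h_0\|\le n$ and
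$$\|h_{l+1}\|\le\sqrt{1+k_{l+1}\psi(0)^2}+\|W_lh_l\|\le n+(T-1)\|h_l\| .$$
Hence $\|h_l\|\le nT^l$. With $\rho_{-1}=0$, the differences $\rho_l=\|W_lh_l-W_l'h_l'\|$ satisfy
$$\rho_l\le\|(W_l-W_l')h_l\|+\|W_l'(h_l-h_l')\|\le\tau nT^{l+1}+T\rho_{l-1}.$$
Thus $\|\eta_{\theta'}-\eta_\theta\|_\infty\le\tau mnT^m$.

Let $b=4mn^2$, so that $1+2b\le1+4n^3\le n^4$. By the Cauchy–Schwarz inequality,
$$T^{2m}\le(1+2b)^m\Big(1+\frac{\|\theta\|^2+\|\zeta\|^2}{b}\Big)^m\le n^{4m}\exp\Big(\frac{\|\theta\|^2+\|\zeta\|^2}{4n^2}\Big).$$
Since $\zeta$ has at most $n^2$ coordinates,
$$\mathbb E_\zeta\, e^{\|\zeta\|^2/(4n^2)}\le\Big(1-\frac1{2n^2}\Big)^{-n^2/2}\le\sqrt2 .$$
Using $\sqrt2\,m^2\le n^2$, the expectation in the lemma is at most $\tau^2n^{4m+4}e^{\|\theta\|^2/(4n^2)}\le n^{4-6m}\le n^{-2}$. ∎

### A.2 Proofs of the statements in Section 4

**Proof of Lemma 4.1.** Take $\tau$ and $\zeta$ as in Lemma A.1, with $\zeta$ supported on the active coordinates of $z$. Let $q\in\mathcal Q^{\rm MF}$ be the law of $(\theta',z)$, where $\theta'=\theta+\tau\zeta$. Since $\tau\le1$ and $\nu(z)\le n^2$,
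$$d_{\rm KL}(q,\pi)=\log\frac1{\pi(z)}+\frac{\|\theta\|^2}2+\frac{\nu(z)}2\Big(\tau^2-1+10m\log n+\frac{\|\theta\|^2}{n^2}\Big)\le K(\theta,z).$$
Applying $(u+v)^2\le au^2+(n+1)v^2$ to each residual in (1) gives
$$-\ell(\theta')\le-a\ell(\theta)+\frac1{2n}\sum_ie_i^2+n^2\|\eta_{\theta'}-\eta_\theta\|_\infty^2 .$$
By Lemma A.1, $-\int\ell\,dq\le-a\ell(\theta)+\Delta$. Hence $J(\pi^*)\le J(q)\le K(\theta,z)-a\ell(\theta)+\Delta$. ∎

**Proof of Lemma 4.2.** Integrating $e^{\delta\|\theta\|^2}$ against the slab gives a factor $(1-2\delta)^{-1/2}\le e^{2\delta}\le n^{2m\delta}$ per active coordinate. By independence of the indicators,
$$\int e^{\delta K}d\pi\le\sum_z\pi(z)^{1-\delta}n^{7m\delta\nu(z)}\le n^{7m\delta(k_L+1)}\prod_{l<L}\Big(1+\lambda_l^{1-\delta}n^{7m\delta(k_l+1)}\Big)^{k_{l+1}}.$$
The factor before the product is at most $n^{k_L+1}$. By (4), $k_{l+1}\le n$ and $c=9m\delta\le1$,
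$$k_{l+1}\lambda_l^{1-\delta}=k_{l+1}^\delta(k_{l+1}\lambda_l)^{1-\delta}\le n^{(2\delta-c)(k_l+1)}\le n^{-7m\delta(k_l+1)}.$$
So each of the $L$ factors in the product is at most $(1+1/k_{l+1})^{k_{l+1}}\le e$. ∎

**Proof of Corollary 4.4.** Condition (4) holds because $\vartheta_l\ge\log n$. Take $n$ so large that (3) holds and $n^{-2c}\le1/2$. Then $-\log(1-\lambda_l)\le2\lambda_l$ for $l<L$.

Let $\theta^*$ attain $\xi$, and let $z^*$ mark its nonzero rows and the output row. Then $\nu(z^*)\le\sum s_l(k_l+1)$ and $\|\theta^*\|^2\le\sum s_lB_l^2$. Also,
$$\log\frac1{\pi(z^*)}\le\sum_{l<L}\Big(s_l\log\frac1{\lambda_l}+2k_{l+1}\lambda_l\Big)\le(C+1)nr+2L\le(C+3)nr .$$
With (2), this gives $K(\theta^*,z^*)\le(C+3)nr+5mnr\le(C+8)mnr$. Theorem 4.3 now yields the first bound. The second follows from Markov's inequality and $U\ge m^3\log n$. ∎

**Proof of Proposition 4.5.** This is the usual combination of tests with a change of measure (Pati, Bhattacharya and Yang, 2018; Zhang and Gao, 2020).

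By (2), $s_l^\circ\ge k_{l+1}$, and by the definition of $U$, $B_l^\circ\ge n(k_l+1)$. So $\mathcal F^\circ$ contains every network with $\|\theta\|_\infty\le n$. For large $n$, the remaining parameters have prior mass at most $2n^2e^{-n^2/(2\sigma_0^2)}$.

Let $A=\{d_{\rm H}>\epsilon_n\}$, $t=c_1n\epsilon_n^2=o(n)$ and $V=\int e^{\ell+t\mathbf 1_A}d\pi$. By (i), for large $n$,
$$\mathbb E[(1-\phi)V]=\int e^{t\mathbf 1_A}\,\mathbb E_{P_\theta^n}(1-\phi)\,d\pi\le1+2n^2e^{t-n^2/(2\sigma_0^2)}\le2 .$$
Thus $P_0^n(V>x)\le2\mathbb E\phi+4/x$, and $V=O_P(1)$.

Put $Z=\int e^\ell d\pi$. By (5) with $g=0$, we have $J(q)+Z\ge J(q)+\log Z\ge0$. By (ii), $J(q)+Z$ has mean at most $c_2n(r+\xi)+1$, so it is $O_P(n(r+\xi))$. Now (5) with $g=t\mathbf 1_A$ gives
$$t\,\widetilde\Pi^*(A)\le J(\pi^*)+\log V\le J(q)+Z+V=O_P\big(n(r+\xi)\big).$$
Hence $\widetilde\Pi^*(A)=O_P(1/U)$, and $U\to\infty$. ∎
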